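# Robust Federated Personalised Mean Estimation with an Untrusted Majority: The Exact Price of Verifying with One Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client receives $M$ candidate estimators, most of which may be poisoned. Its only trusted data is one sample $X\sim\mathcal N(\theta,I_d)$, on which it must both run the candidates and judge them. We determine what this costs when the candidates are arbitrary functions. We give a black-box algorithm that calls each candidate $O(d^{3/2})$ times. At every $\theta$, its mean squared error is within $(\sqrt{d/\pi}+O(1))\log M+O(\sqrt d)$ of that of the best candidate. As $d,M\to\infty$, the minimax excess error is asymptotic to $d\,\mathrm{erf}\big(\log M/(2\sqrt d)\big)$, and the algorithm attains it. The same law, with $M=1/\alpha$, governs personalised estimation under arbitrary heterogeneity when only a fraction $\alpha$ of the clients is honest.

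## I. Introduction

Managoli, Prabhakaran and Diggavi [1] asked how much a client can gain from collaborators who are both heterogeneous and partly corrupted. Their server broadcasts a list of estimates, and each client combines the list with its own verified sample. For separated scalar Gaussian mixtures, they show that this helps when the corrupted clients are, roughly, a minority. They leave open high dimensions, general distributions and finite samples.

We study the case where the corrupted clients are the majority and the client means have an arbitrary distribution. The server then cannot tell which population is genuine, and in general can only offer candidates. Each candidate is a *rule*, such as a trained denoiser, that maps the client's sample to an estimate. A poisoned rule may overfit that sample in any way, and an honest rule may fail if even a little of the sample is held out for validation. The question is whether one sample can do both jobs.

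**Contributions** (see Sections III–V):

- We prove a lower bound for all algorithms, using random codes near channel capacity (Theorem 1).
- We give an efficient client algorithm that matches it, including the constant as $M\to\infty$ (Theorem 2). The guarantee holds for every client, with no prior and no assumption on the rules. This determines the optimal rate of aggregation of arbitrary estimators in the Gaussian sequence model.
- We find the asymptotically exact regret against the Bayes oracle when only a fraction $\alpha$ of the clients is honest (Theorem 3). When the radius of heterogeneity is at least of order $\sqrt d$, the regret per coordinate vanishes if and only if $\log(1/\alpha)=o(\sqrt d)$.

*Related work:* Choosing from a list with verified data is the semi-verified model of Charikar, Steinhardt and Valiant [2]; see [3] for mixtures. Their candidates do not depend on the verified data. For such fixed candidates, the price of aggregation is of order $\log M$ [4], [5]. The same order is known for projections and affine rules [6]–[8], and Bellec and Zhang [9] analyse selection among Lipschitz rules.

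Arbitrary rules are usually handled by splitting the sample into two noisier copies [4], [10]. This competes with the rules at a higher noise level. Converting back through total variation leaves a remainder of order $d^{3/4}\sqrt{\log M}$. To our knowledge, the optimal order was not known.

For empirical Bayes with clean data, see [11], [12]. Jung and Gao [13] obtain regret $\varepsilon^{2-o(1)}$ under a small contamination fraction $\varepsilon$, with the dimension and support fixed. We treat growing dimension and a corrupted majority.

Our algorithm borrows the fixed-share update [14], the Jensen step of mirror averaging [15], and the reverse-step likelihood of diffusion models [16]. Lemma 4 is related to the identities linking information and estimation error [17], [18]. The lower bound uses channel dispersion [19] and soft covering [20]. Random codes near capacity were used to study Gaussian mixtures in [21].

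## II. Problem Statement

A client has a mean $\theta$ in $B=\{\theta\in\mathbb R^d:\|\theta\|\le r\}$, where $r\in(0,\infty]$ is known. It observes $X=\theta+Z$ with $Z\sim\mathcal N(0,I_d)$. A *rule* is any measurable map $\delta:\mathbb R^d\to\mathbb R^d$. Its loss is $\Lambda(\delta)=\|\delta(X)-\theta\|^2$ and its risk is $R(\delta,\theta)=\mathbb E\Lambda(\delta)$.

**An untrusted list.** The client is given $M$ rules and builds from them a possibly randomised rule $\hat\delta$. Define
$$K_{\rm list}(M)=\sup_{\delta_1,\dots,\delta_M}\ \inf_{\hat\delta}\ \sup_{\theta\in B}\Big[R(\hat\delta,\theta)-\min_jR(\delta_j,\theta)\Big].$$

**Untrusted clients.** Honest means are drawn independently from an unknown prior $G$ on $B$. Write $f_G$ for the density of $X$ and $\delta_G(x)=x+\nabla\log f_G(x)$ for the posterior mean.

Each of $n$ clients is honest independently with probability $\alpha$; in the notation of [1], $\alpha=k/(k+c)$. Honest clients report their samples. An adversary who sees $G$ and these reports chooses all the other reports. From the reports we build a rule $\hat\delta$ for a further honest client. Define
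$$K_n(\alpha)=\inf_{\hat\delta}\ \sup_{G,\ \text{adversary}}\ \mathbb E\big[\Lambda(\hat\delta)-\Lambda(\delta_G)\big].$$
Against the non-adaptive adversary of [1], a reporting client can be served in the same way by leaving out its own report.

**Notation.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$D=\frac{dr^2}{d+r^2},\qquad v=\sqrt{D\Big(1-\frac D{2d}\Big)},\qquad F(L)=D\Big(2\Phi\Big(\frac L{2v}\Big)-1\Big),\qquad \tau=F'(0)=\frac{D}{v\sqrt{2\pi}}.$$
Here $D$ is the largest risk on $B$ of the local rule $\delta_0(x)=(D/d)x$. For $r=\infty$ we have $D=d$, $\tau=\sqrt{d/\pi}$ and $F(L)=d\,\mathrm{erf}(L/(2\sqrt d))$.

We assume $D\ge1$. Constants in $C$ and $O(\cdot)$ are absolute unless a subscript says otherwise. We write $O_{L^p}(x)$ for a random variable whose $L^p$ norm is $O(x)$.

## III. Results

**Theorem 1 (Lower Bound).** As $D\to\infty$, uniformly in $d$, $r$, $n$, $M\ge2$ and $\alpha\le1/2$,
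$$K_{\rm list}(M)\ge(1-o(1))F(\log M),\qquad K_n(\alpha)\ge(1-o(1))F(\log\lfloor1/\alpha\rfloor).$$

**Theorem 2 (Upper Bound for Lists).** Let $\{\delta_j\}$ be any finite list of rules, with weights $p_j>0$ that sum to one. Algorithm 1 evaluates each rule at most $\lceil4D^{3/2}\rceil$ times. For every $\theta\in B$ and every $j$,
$$R(\hat\delta,\theta)\le R(\delta_j,\theta)+(\tau+C)\log\frac1{p_j}+C\sqrt D.\tag{1}$$
Suppose $\delta_0$ has weight $1/2$ and $M$ other rules have weight $1/(2M)$ each. Then the excess risk over the best rule is at most $(1+o(1))F(\log M)$ as $D,M\to\infty$. Hence
$$K_{\rm list}(M)\sim F(\log M).$$

**Theorem 3 (Upper Bound for Corrupted Clients).** Let $r<\infty$ and $L=\log(1/\alpha)$.

(a) A procedure that does not know $\alpha$ achieves
$$\limsup_{n\to\infty}K_n(\alpha)\le(\tau+C)L+C\sqrt{D(L+1)}.$$
It also achieves $(1+o(1))F(L)$ as $D,L\to\infty$. Hence $\limsup_nK_n(\alpha)\sim F(\log(1/\alpha))$.

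(b) Suppose $\alpha$ is known and $G$ lies in a known finite family $\mathcal G$. Then both upper bounds hold once $n\ge C(d+r^2)^5\alpha^{-2}\log(2|\mathcal G|)$, with $L$ replaced by $L+C\log(d+r^2)$.

For large $D$ and every $M\ge2$, the price of an untrusted list therefore has order $\min\{D,\sqrt D\log M\}$. Even two candidates cost order $\sqrt D$. We note three consequences.

First, take noise variance $1/m$ and $\|\theta\|\le1$, with $d\gg m$. After rescaling, the optimal remainder for aggregating arbitrary estimators is asymptotic to $\log M/\sqrt{2\pi m}$ when $1\ll\log M\ll\sqrt m$. For fixed or affine estimators it has order $(\log M)/m$.

Second, let $U$ be finite-valued side information, with $(\theta,U)$ independent of $Z$. Applying (1) to the rules $\mathbb E[\theta\mid X,U=j]$, weighted by the law of $U$, gives
$$\mathrm{mmse}(\theta\mid X)-\mathrm{mmse}(\theta\mid X,U)\le(\tau+C)H(U)+C\sqrt D,$$
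where $H(U)$ is the entropy in nats. Section IV shows that the coefficient $\tau$ is sharp.

Third, since Theorem 3(a) does not use $\alpha$, it applies to each subpopulation of the honest clients, with everyone else counted as corrupted. Each subpopulation thus competes with its own Bayes rule.

## IV. Lower Bound

One statistic drives both the lower and the upper bounds. Let $\kappa=2d/(2d+r^2)$. For $\theta\in B$ and $z=x-\theta$, put
$$V(x)=(1-\kappa)(\|z\|^2-d)-\kappa\langle\theta,z\rangle,\qquad s^2=2d(1-\kappa)^2+\kappa^2\|\theta\|^2,\qquad W=V/s.$$
Then $W=W(X)$ has mean zero and variance one. Also $s\le D/v\le\sqrt{2D}$, with $s=D/v$ when $\|\theta\|=r$.

Separate the coordinate of $Z$ along $\theta$, and apply the $L^1$ Berry–Esseen bound to the remaining chi-squared variable. This gives, in Wasserstein distance,
$$\mathcal W_1\big(W,\mathcal N(0,1)\big)=O\big((1-\kappa)/s\big)=O(d^{-1/2}).\tag{2}$$

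Let $\Gamma(M)$ be the supremum of $\mathrm{mmse}(\theta\mid X)-\mathrm{mmse}(\theta\mid X,U)$ over finitely supported laws of $(\theta,U)$ on $B\times[M]$. Given such a law, let $G_j$ be the law of $\theta$ given $U=j$.

Taking $\delta_j=\delta_{G_j}$ and averaging over $\theta$ shows that $K_{\rm list}(M)\ge\Gamma(M)$.

For $M=\lfloor1/\alpha\rfloor$, the density $M^{-1}\sum_jf_{G_j}$ dominates every $\alpha f_{G_j}$. The adversary can therefore make the reports i.i.d. from this density, whichever $G_j$ is true. The reports then carry no information about $j$, so $K_n(\alpha)\ge\Gamma(M)$.

**Lemma 1.** Suppose $D\to\infty$, $r^2/d$ stays bounded and $(\log M)/v\to u\in(0,\infty)$. There is a random finitely supported law of $(\theta,U)$ on $B\times[M]$ with
$$\mathbb E\,\mathrm{mmse}(\theta\mid X,U)\le D\,\Phi(-u/2)+o(D),\qquad \mathbb E\,\mathrm{mmse}(\theta\mid X)\ge D\,\Phi(u/2)-o(D).$$

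The proof is in Appendix A.

*Proof of Theorem 1.* We must show that $\Gamma(M)\ge(1-o(1))F(\log M)$. Pass to a subsequence on which $r^2/d$ and $(\log M)/v$ converge in $[0,\infty]$.

If $r^2/d\to\infty$, reduce $r^2$ to $\gamma_0d$ for a large constant $\gamma_0$. This changes $D$, $v$ and $F$ by factors $1+O(1/\gamma_0)$. So we may assume that $r^2/d$ is bounded.

Let $u$ be the limit of $(\log M)/v$. Lemma 1 handles $0<u<\infty$, and monotonicity of $\Gamma$ then handles $u=\infty$.

For $u=0$ we use $\Gamma(M^m)\le m\Gamma(M)$. To see this, reveal the $m$ base-$M$ digits of $U$ one at a time. Conditionally on the earlier digits, each lowers the MMSE by at most $\Gamma(M)$. Now take $m=\lceil u_0v/\log M\rceil$ for a fixed $u_0>0$. Lemma 1 gives
$$\Gamma(M)\ge(1-o(1))\,\frac{2\Phi(u_0/2)-1}{u_0}\cdot\frac Dv\log M.$$
Letting $u_0\to0$ gives $(1-o(1))\tau\log M$, as required. ∎

Taking $u$ large in Lemma 1 shows that a multiplicative constant does not restore the classical rate. For any fixed $C_1$, a guarantee $R(\hat\delta,\theta)\le C_1\min_jR(\delta_j,\theta)+\mathrm{rem}(M)$ for all lists in all dimensions requires $\mathrm{rem}(M)=\Omega(\log^2M)$.

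## V. Algorithm and Asymptotic Analysis

The client adds noise to its own sample in small steps, and then walks the resulting path backwards. A good estimate of $\theta$ predicts the direction of the next backward step, so the path provides feedback for exponential weights. The final estimate uses the rules at the original sample.

Set $T=\lceil4D^{3/2}\rceil$, $h=1/T$, $\rho=h\sqrt D$ and $a=\sqrt{1-\kappa h}$.

**Algorithm 1: Client's algorithm** (input: rules $\delta_j$, weights $p_j$, verified sample $x$)

1. Clip every rule. If $r^2\le d$, project $\delta_j(y)$ onto $B$. Otherwise project it onto the ball of radius $2\sqrt d$ about $y$.
2. Draw $N$ uniformly from $\{0,\dots,T-1\}$.
3. Set $Y_0=x$ and $Y_t=aY_{t-1}+\sqrt h\,\xi_t$ for $t=1,\dots,N$, with independent $\xi_t\sim\mathcal N(0,I_d)$.
4. Set $w\leftarrow p$. For $t=N,\dots,1$:
   - put $b_j=\delta_j(Y_t)-Y_t$ for each $j$;
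   - set $w_j\leftarrow w_j\exp\big(-\sqrt h\langle b_j,\xi_t\rangle-\frac h2\|b_j\|^2\big)$ and normalise $w$;
   - set $w\leftarrow(1-\rho)w+\rho p$.
5. Return $\sum_jw_j\delta_j(x)$.

**Algorithm 2: Server's algorithm** (input: reports $X_1,\dots,X_n$; output: a prior $H$)

- *For Theorem 3(a):* return a prior on $B$ that maximises $\sum_i\log f_H(X_i)$.
- *For Theorem 3(b):* put $b=4(r+\sqrt d)$ and discard reports of norm above $b$. Start a list with any member of $\mathcal G$. While some $G'\in\mathcal G$ satisfies $f_{G'}>e\max_{G''\in\text{list}}f_{G''}$ at $\alpha nb^{-4}$ or more remaining reports, add $G'$. Return the uniform mixture of the list.

In both cases the client runs Algorithm 1 on $\{\delta_0,\delta_H\}$ with equal weights.

Exponential weights normally control only the loss summed along a path, whereas we need the loss at its endpoint. Two facts close this gap. The update is the same at every step, and one noising step changes the law of the sample by only about $h\tau/2$ in total variation.

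To obtain the whole curve $F$, we localise the analysis in $W$. Call $g:\mathbb R\to[0,1]$ a *window* if it is twice continuously differentiable and constant outside a compact set. Put
$$\omega(y)=g(W(y)),\qquad J(g)=\int\big(xg(x)-g'(x)\big)_+\varphi(x)\,dx=\int\big(-(g\varphi)'\big)_+ .$$
In particular $J(1)=1/\sqrt{2\pi}$. The following lemmas are proved in Appendix B.

**Lemma 2.** Fix $\theta\in B$ and a window $g$. Let $Y\sim Q=\mathcal N(\theta/a,(1-h)a^{-2}I)$ and $X=aY+\sqrt h\,\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $Y$. Then $X\sim P=\mathcal N(\theta,I)$ and, with constants depending only on $g$:

(a) $\omega(Y)-\omega(X)=O_{L^2}(\sqrt h)$;

(b) $\mathbb E[\omega(Y)\mid X]-\omega(X)\frac{dQ}{dP}(X)=\frac{hs}2\big(Wg(W)-g'(W)\big)+O_{L^1}(h)$;

(c) $\chi^2(P\|Q)=O(h^2D)$.

**Lemma 3.** For every $\theta\in B$, window $g$ and index $j$, the output of Algorithm 1 satisfies
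$$\mathbb E\big[g(W)\big(\Lambda(\hat\delta)-\Lambda(\delta_j)\big)\big]\le\Big(\frac DvJ(g)+O_g(1)\Big)\log\frac1{\rho p_j}+O_g(\sqrt D).$$
For $g\equiv1$, the factor $\rho$ inside the logarithm can be removed.

The server cannot identify $G$, and it does not need to. Say that $H$ *covers $G$ at level $L\ge0$* if
$$\mathbb E_{X\sim f_G}\Big(\log\frac{f_G(X)}{f_H(X)}-L\Big)_+^2\le9.$$

**Lemma 4.** Let $r<\infty$, and let $G,H$ be priors on $B$ such that $H$ covers $G$ at level $L$. For $\theta\sim G$ and every window $g$,
$$\mathbb E\big[g(W)\big(\Lambda(\delta_H)-\Lambda(\delta_G)\big)\big]\le\Big(\frac DvJ(g)+O_g(1)\Big)L+O_g\big(\sqrt{D(L+1)}\big).$$

**Lemma 5.** In case (a), the output of Algorithm 2 covers $G$ at level $\log(1/\alpha)$ with probability tending to one as $n\to\infty$, uniformly over $G$ and the adversary. In case (b), for the stated $n$, it covers $G$ at level $\log(1/\alpha)+C\log(d+r^2)$ with probability at least $1-1/D$.

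*Proof of Theorems 2 and 3.* Lemma 3 with $g\equiv1$ is (1). Combining (1) with Lemma 4 for $g\equiv1$ and with Lemma 5 gives the explicit bounds of Theorem 3. The failure event in Lemma 5 is harmless, since clipping always keeps the risk at $O(D)$.

For the asymptotic claims, let $L$ be $\log M$ in Theorem 2 and the covering level in Theorem 3. Let $R^*$ be the benchmark risk. Pass to a subsequence with $L/v\to u\in[0,\infty]$.

If $u=0$, the explicit bounds are $(1+o(1))\tau L\sim F(L)$. If $u=\infty$, then (1) for $\delta_0$ bounds the risk by $D+O(\sqrt D)\sim F(L)$.

Now let $0<u<\infty$ and $x_0=u/2$. Given $\epsilon>0$, smooth the function $\min\{\varphi,\varphi(x_0)\}$ from below. This gives a window $g$ such that $g\varphi$ is unimodal and at most $\varphi(x_0)$, so that $J(g)\le\varphi(x_0)$, and
$$\int(1-g)\varphi\le2\Phi(x_0)-1-2x_0\varphi(x_0)+\epsilon.$$
Lemma 3, followed in the case of Theorem 3 by Lemma 4, gives
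$$\mathbb E[g(W)\Lambda(\hat\delta)]\le R^*+2x_0\varphi(x_0)D+o(D).$$

The loss $\Lambda(\delta_0)$ has mean at most $D$ and variance $O(D)$. Lemma 3 for the window $1-g$ and the rule $\delta_0$, together with (2), therefore gives
$$\mathbb E[(1-g(W))\Lambda(\hat\delta)]\le D\int(1-g)\varphi+o(D).$$
Adding the last two displays bounds the excess risk by $D(2\Phi(u/2)-1+\epsilon)+o(D)$. Let $\epsilon\to0$. ∎

## VI. Discussion

One verified sample suffices both to run and to judge $e^{o(\sqrt D)}$ arbitrary procedures, at a cost negligible beside the local risk $D$. Beyond that scale, the worst-case benefit of collaboration is lost along the curve $F$. The width $v$ of this transition is the standard deviation of the information density of the Gaussian channel.

Several questions remain. The client's algorithm is efficient given access to the rules, but we make no efficiency claim for Algorithm 2 or for evaluating $\delta_H$. For fixed $M$ or fixed $\alpha\le1/2$, our bounds match only up to a constant factor, and we do not address $\alpha\to1$. We have also kept the noise Gaussian with known variance.

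## References

[1] M. A. Managoli, V. M. Prabhakaran and S. Diggavi, "Robust federated personalised mean estimation for the Gaussian mixture model," arXiv:2504.19955, 2025.

[2] M. Charikar, J. Steinhardt and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[3] D. Dmitriev et al., "Robust mixture learning when outliers overwhelm small groups," arXiv:2407.15792, 2024.

[4] A. Nemirovski, "Topics in non-parametric statistics," Saint-Flour lectures, Springer, 2000.

[5] A. B. Tsybakov, "Optimal rates of aggregation," *COLT*, 2003.

[6] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, 2006.

[7] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Ann. Statist.*, 2012.

[8] P. C. Bellec, "Optimal bounds for aggregation of affine estimators," *Ann. Statist.*, 2018.

[9] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021.

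[10] N. L. Oliveira, J. Lei and R. J. Tibshirani, "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," *Electron. J. Statist.*, 2024.

[11] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, 2009.

[12] J. Chen and Y. Wu, "Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070, 2026.

[13] J. Jung and C. Gao, "Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures," arXiv:2602.03202, 2026.

[14] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[15] A. Juditsky, P. Rigollet and A. B. Tsybakov, "Learning by mirror averaging," *Ann. Statist.*, 2008.

[16] J. Ho, A. Jain and P. Abbeel, "Denoising diffusion probabilistic models," *NeurIPS*, 2020.

[17] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

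[18] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, 2010.

[19] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[20] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[21] E. Romanov, T. Bendory and O. Ordentlich, "On the role of channel capacity in learning Gaussian mixture models," arXiv:2202.07707, 2022.

## Appendix A: Lower Bound Proof

*Proof of Lemma 1.* Put $\gamma=r^2/d$ and $c_0=\frac d2\log(1+\gamma)\ge D/2$. Since $\gamma$ is bounded, $r^2=O(D)$. Let $\bar f$ be the density of $X$ when $\theta$ is uniform on the sphere of radius $r$, and let $i(\theta,x)=\log\big(\varphi(x-\theta)/\bar f(x)\big)$.

**The information density.** Let $q$ be the density of $\mathcal N(0,(1+\gamma)I)$. Direct calculation gives
$$\log\frac{\varphi(Z)}{q(X)}=c_0+\frac{\gamma(d-\|Z\|^2)+2\langle\theta,Z\rangle}{2(1+\gamma)}=c_0-vW.$$

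The density $q$ arises from the prior $\mathcal N(0,\gamma I)$. By Markov's inequality, this prior has radius within $2\sqrt\gamma$ of $r$ with probability at least $1/2$. Convexity of relative entropy then gives $\mathrm{KL}(\bar f\|q)\le\log2+2\gamma$. The negative part of $\log(\bar f/q)(X)$ has mean at most one, so this variable is bounded in $L^1$. By (2),
$$\big(i(\theta,X)-c_0\big)/v\Rightarrow\mathcal N(0,1).\tag{3}$$

**The construction.** Let $N_0=\lceil e^{c_0}/\sqrt M\rceil$ and $N=MN_0$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from the sphere, and split them into $M$ groups of size $N_0$. Let $\theta$ be a uniformly chosen codeword and $U$ its group. All expectations below include the codebook.

**With $U$.** Put $t_1=\log N_0+\sqrt v$. Output a codeword $\theta'$ of group $U$ with $i(\theta',X)>t_1$, if there is one. Otherwise output the projection of $\delta_0(X)$ onto $B$.

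An independent codeword has $\mathbb Ee^{i(\theta',x)}=1$. So some wrong codeword passes with probability at most $N_0e^{-t_1}=o(1)$. The loss is always at most $4r^2$, and $\Lambda(\delta_0)/D\to1$ in probability. By (3), the risk is at most
$$D\Pr\big(i(\theta,X)\le t_1\big)+o(D)=D\,\Phi(-u/2)+o(D).$$

**Without $U$.** Put $t_2=\log N-\sqrt v$ and $k(\theta,x)=e^{i(\theta,x)}\mathbf 1\{i(\theta,x)\le t_2\}$. The posterior mean lies in $B$, so
$$\mathbb E\,\mathrm{mmse}(\theta\mid X)\ge\int\bar f(x)\,\mathbb E\min_{y\in B}\frac1N\sum_{l=1}^Nk(\theta_l,x)\|\theta_l-y\|^2\,dx.$$

Expand $\|\theta_l-y\|^2=r^2+\|y\|^2-2\langle\theta_l,y\rangle$. For fixed $x$ we have $\mathbb Ek(\theta_l,x)^2\le e^{t_2}$. So the averages of $k(\theta_l,x)$ and of $k(\theta_l,x)\theta_l/r$ are within $\sqrt{e^{t_2}/N}=o(1)$ of their means in $L^2$. Replacing the averages by their means therefore costs $o(r^2)$.

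The weight $k(\cdot,x)$ is invariant under orthogonal maps that fix $x$. After the replacement, the minimising $y$ thus lies on the line spanned by $x$. It follows that
$$\mathbb E\,\mathrm{mmse}(\theta\mid X)\ge\mathbb E\Big[\mathbf 1\{i(\theta,X)\le t_2\}\Big(r^2-\frac{\langle\theta,X\rangle^2}{\|X\|^2}\Big)\Big]-o(D).$$
The expression in parentheses lies in $[0,r^2]$, and its ratio to $D$ tends to one in probability. By (3), the right side is $D\,\Phi(u/2)-o(D)$. ∎

## Appendix B: Algorithm Analysis

We use throughout that $h,\rho\le1/4$, $hs^2\le1$ and $hD^2=O(\sqrt D)$.

*Proof of Lemma 2.* Write $Y-\theta=\beta\theta+\sigma Z'$ with $Z'$ standard normal, where
$$\beta=\frac1a-1=\frac{\kappa h}2(1+O(h)),\qquad \sigma^2=\frac{1-h}{a^2}=1-(1-\kappa)h(1+O(h)).$$
Then $Z=X-\theta=\sqrt{1-h}\,Z'+\sqrt h\,\xi$.

We split $V(Y)-V(X)$ into two parts. The first is
$$\begin{aligned}V(Y)-V(\theta+Z')={}&(1-\kappa)\big[(\sigma^2-1)\|Z'\|^2+2\beta\sigma\langle\theta,Z'\rangle+\beta^2\|\theta\|^2\big]\\&-\kappa\big[\beta\|\theta\|^2+(\sigma-1)\langle\theta,Z'\rangle\big].\end{aligned}$$
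It has mean $-\frac h2s^2(1+O(h))$ and standard deviation $O(hs)$.

The second part is $V(\theta+Z')-V(\theta+Z)$. The function $V$ is a sum of Hermite polynomials of degrees one and two, and $Z,Z'$ have correlation $\sqrt{1-h}$. So this part has second moment at most $2hs^2$, and its conditional mean given $Z$ has $L^2$ norm at most $hs$.

Together these give
$$\mathbb E\big(W(Y)-W(X)\big)^2=O(h),\qquad \mathbb E[W(Y)-W(X)\mid X]=-\frac{hs}2+O_{L^2}(h).$$
This proves (a). By Taylor's theorem,
$$\mathbb E[\omega(Y)\mid X]=g(W)-\frac{hs}2g'(W)+O_{L^1}(h).\tag{4}$$

Next put $\eta=\sigma^{-2}-1=(1-\kappa)h/(1-h)$. The log-likelihood ratio $S=\log\frac{dQ}{dP}(X)$ is
$$S=\frac d2\big(\log(1+\eta)-\eta\big)-\frac{1+\eta}2\beta^2\|\theta\|^2-\frac\eta2(\|Z\|^2-d)+(1+\eta)\beta\langle\theta,Z\rangle.$$
Thus $\mathbb ES=O(h^2s^2)=O(h)$ and $S=-\frac h2V+O_{L^2}(h)$. The variable $e^S-1-S$ is non-negative with mean $-\mathbb ES$. Therefore $e^S=1-\frac{hs}2W+O_{L^1}(h)$. With (4), this proves (b).

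Finally,
$$1+\chi^2(P\|Q)=\Big(1+\frac{(\sigma^2-1)^2}{2\sigma^2-1}\Big)^{d/2}\exp\frac{\beta^2\|\theta\|^2}{2\sigma^2-1}=e^{O(h^2s^2)},$$
which proves (c). ∎

*Proof of Lemma 3.* Clipping raises a loss by at most $4\|Z\|^2\mathbf 1\{\|Z\|^2>4d\}$, which has mean $O(1)$. So we may assume the rules are clipped. At any point, their values then lie in a common ball of radius $R_0$, with $R_0^2\le8D$. Every convex combination $\bar\delta$ of their values at $X$ has $\mathbb E\|\bar\delta-\theta\|^4=O(D^2)$.

Let $w^t(y)$ be the random final weight vector when the input is $y$ and $N=t$. Put $\ell_t(y)=\log(1/w^t_j(y))$, so that $0\le\ell_t\le\log(1/(\rho p_j))$.

Take $(Y,\xi,X)$ as in Lemma 2. We can generate $w^{t+1}(Y)$ by first generating $w=w^t(X)$ with fresh randomness, and then making one update with $(X,\xi)$. Put
$$\bar\delta=\sum_iw_i\delta_i(X),\qquad u_i=\delta_i(X)-\bar\delta,\qquad e_t=\mathbb E\big[\omega(X)\big(\|\bar\delta-\theta\|^2-\Lambda(\delta_j)\big)\big].$$
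Since $X\sim\mathcal N(\theta,I)$, the quantity to be bounded is $h\sum_{t<T}e_t$.

**The multiplicative update.** We have $\sqrt h\,\xi=hZ-\sqrt{h(1-h)}\,\zeta$, where $\zeta$ is standard normal and independent of $(X,w)$. Up to a term that does not depend on $i$, the exponent in the update of $w_i$ is
$$A_i=h\langle u_i,\theta-\bar\delta\rangle+\sqrt{h(1-h)}\,\langle u_i,\zeta\rangle-\frac h2\|u_i\|^2.$$
So the update adds $\Psi-A_j$ to $\log(1/w_j)$, where $\Psi=\log\sum_iw_ie^{A_i}$.

Given $(X,w)$,
$$\mathbb E_\zeta A_j=\frac h2\big(\|\bar\delta-\theta\|^2-\Lambda(\delta_j)\big).$$
Since $\sum_iw_iu_i=0$, Jensen's inequality and Hoeffding's lemma give
$$-2hR_0^2\le\mathbb E_\zeta\Psi\le\log\sum_iw_ie^{h\langle u_i,\theta-\bar\delta\rangle}\le\frac{h^2R_0^2}2\|\theta-\bar\delta\|^2.$$
Hence $\mathbb E[\omega(X)(\Psi-A_j)]\le-\frac h2e_t+O(h^2D^2)$.

Both $\Psi$ and $A_j$ are $2R_0\sqrt h$-Lipschitz in $\zeta$. By the Gaussian Poincaré inequality and the bounds on their conditional means, $\Psi-A_j=O_{L^2}(\sqrt{hD})$. Lemma 2(a) and Cauchy–Schwarz now give
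$$\mathbb E[\omega(Y)(\Psi-A_j)]\le-\frac h2e_t+O_g(h\sqrt D).\tag{5}$$

**The sharing update.** If $e^{-\ell}=(1-\rho)\tilde w+\rho p_j$, then
$$\log\frac1{\tilde w}=\ell-\log(1-\rho p_je^\ell)+\log(1-\rho)\ge\ell+\rho p_je^\ell-2\rho.$$
Combining this with (5),
$$\mathbb E\Big[\omega(Y)\big(\ell_{t+1}(Y)+\rho p_je^{\ell_{t+1}(Y)}\big)\Big]\le\mathbb E[\omega(Y)\ell_t(X)]-\frac h2e_t+O_g(h\sqrt D).$$

**Summing over $t$.** Use $\ell_0=\log(1/p_j)$, $\ell_T\ge0$ and $hT=1$. We get
$$\frac h2\sum_{t<T}e_t\le\log\frac1{p_j}+\sum_{t=1}^{T-1}c_t+O_g(\sqrt D),\tag{6}$$
where
$$c_t=\mathbb E[\omega(Y)\ell_t(X)]-\mathbb E[\omega(Y)\ell_t(Y)]-\rho\,\mathbb E\big[\omega(Y)p_je^{\ell_t(Y)}\big].$$

The first two terms of $c_t$ together equal the expectation of $\ell_t(X)$ times the left side of Lemma 2(b). By that lemma and (2),
$$c_t\le\Big(\frac{hs}2J(g)+O_g(h)\Big)\log\frac1{\rho p_j}.$$
Substituting into (6) proves the first claim.

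For $g\equiv1$, write $\ell_t=\min\{\ell_t,\log(1/p_j)\}+x_t$ with $x_t\ge0$. Bound the first part as above, with $\log(1/p_j)$ as its range. For the second part,
$$\mathbb Ex_t(X)-\mathbb Ex_t(Y)=\mathbb E\Big[\Big(\frac{dP}{dQ}(Y)-1\Big)x_t(Y)\Big]\le\frac{\chi^2(P\|Q)}{4\rho}+\rho\,\mathbb Ex_t(Y)^2.$$
Since $x_t^2\le p_je^{\ell_t}$, the last term is cancelled by the third term of $c_t$. By Lemma 2(c), $\chi^2(P\|Q)/\rho=O(h\sqrt D)$. Substituting into (6) proves the second claim. ∎

*Proof of Lemma 4.* Put $\lambda=\log(f_G/f_H)$, so that $\nabla\lambda=\delta_G-\delta_H$. Since $r<\infty$, the first and second derivatives of $\lambda$ are bounded. This justifies the integrations by parts below.

**An identity.** Let $\mathcal L=\Delta-\kappa\langle x,\nabla\rangle$, with adjoint $\mathcal L^*\psi=\Delta\psi+\kappa\,\mathrm{div}(x\psi)$. For $\varphi_\theta=\varphi(\cdot-\theta)$ we have $\mathcal L^*\varphi_\theta=V\varphi_\theta$. So $m_H=\mathcal L^*f_H/f_H$ is the posterior mean of $V$ under the prior $H$. Explicitly,
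$$m_H=\Delta\log f_H+\|\nabla\log f_H\|^2+\kappa d+\kappa\langle x,\nabla\log f_H\rangle,$$
and likewise for $G$. Since $\Lambda(\delta_H)=\|Z+\nabla\log f_H(X)\|^2$,
$$\Lambda(\delta_H)-\Lambda(\delta_G)=m_H-m_G+\Delta\lambda+\kappa\langle X,\nabla\lambda\rangle-2\langle Z,\nabla\lambda\rangle.$$

Multiply by $\omega(X)$, apply Stein's lemma to the last term, and move $\mathcal L$ onto $\omega\varphi_\theta$. With $\Xi=\mathcal L^*(\omega\varphi_\theta)/\varphi_\theta$, this gives
$$\mathbb E\big[\omega\,(\Lambda(\delta_H)-\Lambda(\delta_G))\big]=-\mathbb E[\lambda\,\Xi]+\mathbb E[\omega\,(m_H-m_G)]-2\,\mathbb E\langle\nabla\omega,\nabla\lambda\rangle.\tag{7}$$

**The main term.** We have $\nabla V=2(1-\kappa)Z-\kappa\theta$ and
$$\Xi=Vg(W)+\frac{g'(W)}s\big(\Delta V+\langle\kappa X-2Z,\nabla V\rangle\big)+\frac{g''(W)}{s^2}\|\nabla V\|^2.$$
The middle bracket equals
$$-s^2-2(2-\kappa)(1-\kappa)(\|Z\|^2-d)+\kappa(4-3\kappa)\langle\theta,Z\rangle=-s^2+O_{L^2}(s).$$
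Also $\|\nabla V\|^2=O_{L^2}(s^2)$. Thus $\Xi=s\big(Wg(W)-g'(W)\big)+O_{L^2}(1)$, with a constant depending on $g$. Moreover $\mathbb E\Xi=0$, because $\mathcal L^*\psi$ integrates to zero.

Write $\lambda=\lambda_0+\lambda_1$, where $\lambda_0$ is $\lambda$ clipped to $[0,L]$. The covering condition and the bound $\Pr(\lambda<-t)\le e^{-t}$ give $\lambda_1=O_{L^2}(1)$. Therefore, by (2),
$$-\mathbb E[\lambda\,\Xi]\le L\,\mathbb E\Xi_++O_g(\sqrt D)\le\Big(\frac DvJ(g)+O_g(1)\Big)L+O_g(\sqrt D).$$

**The other terms.** Clearly $\mathbb E|m_G|\le\sqrt{2D}$.

To bound $m_H$, draw $X\sim f_G$ and then draw $\theta'$ from the posterior under $H$. This joint law has relative entropy $\mathrm{KL}(f_G\|f_H)\le L+3$ with respect to the model with prior $H$. In that model, $\mathbb Ee^{tV}\le e^{2Dt^2}$ for $|t|\le1/4$. The Donsker–Varadhan inequality gives
$$\mathbb E|m_H|\le\inf_{0<t\le1/4}\Big(\frac{L+4}t+2Dt\Big)=O\big(\sqrt{D(L+1)}+L\big).$$

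The same inequality, applied to $\|X-\theta'\|^2/4$, gives $\mathbb E\|\delta_H(X)-X\|^2=O(d+L)$. We also have $\mathbb E\|\delta_G(X)-X\|^2\le d$ and $\|\nabla\lambda\|\le2r$. Hence $\mathbb E\|\nabla\lambda\|^2=O(D+L)$. Since $\mathbb E\|\nabla\omega\|^2=O_g(1)$, the last term of (7) is $O_g(\sqrt{D+L})$. ∎

*Proof of Lemma 5.* Again put $\lambda=\log(f_G/f_H)$.

(a) Let $L=\log(1/\alpha)$. Moving $H$ towards $G$ cannot raise the likelihood, so $\sum_{i=1}^ne^{\lambda(X_i)}\le n$. Every term is positive, and $x_+^2\le e^x$. Whatever the adversary reports, we therefore have
$$\sum_{i\ \text{honest}}(\lambda(X_i)-L)_+^2\le\alpha n.$$
With probability tending to one there are at least $\alpha n/2$ honest clients, so the average over them is at most $2$.

For all priors $G,H$ on $B$, the function $\lambda$ is $2r$-Lipschitz and $|\lambda(0)|\le r^2/2$. By the Arzelà–Ascoli theorem on a large ball, and Gaussian tails outside it, these averages converge in probability to their expectations, uniformly in $G$ and $H$. This proves the claim.

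(b) Note that $b\ge8$. For $\|x\|\le b$ and any prior $G'$ on $B$, we have $|\log(f_{G'}(x)/\varphi(x))|\le b^2/2$. Each addition to the list raises $\sum_i\max_{G'\in\text{list}}\log f_{G'}(X_i)$, summed over the remaining reports, by at least $\alpha nb^{-4}$. The list therefore has at most $M=1+b^6/\alpha$ members.

For a given list, let
$$E=\Big\{x:\|x\|\le b,\ f_G(x)>e\max_{G'\in\text{list}}f_{G'}(x)\Big\}.$$
At termination, fewer than $\alpha nb^{-4}$ honest reports lie in $E$. For a fixed list with $\int_Ef_G>2b^{-4}$, Chernoff's bound shows that this has probability at most $\exp(-\alpha nb^{-4}/4)$. There are at most $|\mathcal G|^M$ lists. For the stated $n$, the final list thus has $\int_Ef_G\le2b^{-4}$ with probability at least $1-1/D$.

We now bound $\lambda$ in three regions:

- If $\|x\|\le b$ and $x\notin E$, then $\lambda\le1+\log M$.
- If $x\in E$, then $\lambda\le b^2$.
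- If $\|x\|>b$, then $\lambda\le\|x\|^2$, and $\mathbb E\|X\|^4\mathbf 1\{\|X\|>b\}\le1$ by Gaussian concentration.

Hence $\mathbb E(\lambda-1-\log M)_+^2\le3$. So $H$ covers $G$ at level $1+\log M\le\log(1/\alpha)+C\log(d+r^2)$. ∎
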